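# Jensen's inequality for edge-convex functions on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous function that is convex along the edge directions of a polytope has a vertex maximizer, but it can violate Jensen's inequality. We prove that Jensen's inequality does hold when a point $x$ is represented by its Wachspress coordinates. For $C^2$ functions we give an exact formula for the gap, which involves only second derivatives in edge directions. For $C^1$ functions, convexity is needed only on the edges of the copies of the polytope shrunk toward $x$. At an interior point, the Wachspress coordinates are the only weights valid for this class of $C^1$ functions exactly when the polytope is simple. They are the only weights valid for all continuous edge-convex functions exactly when the polytope is affinely a product of simplices. For the edge separator problem the weights are explicit, and they extend Sampford's sampling design.

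## 1 Introduction

Let $\mathcal P=\{z\in\mathbb R^n: Az\le b\}$ be a polytope with vertex set $\mathcal V$. A function $f:\mathcal P\to\mathbb R$ is *edge-convex* if it is convex on every segment of $\mathcal P$ that is parallel to an edge. By a theorem of Tardella [17], the problem

$$\max\ f(z)\quad\text{subject to } z\in\mathcal P \tag{1.1}$$

has a vertex solution when $f$ is continuous and edge-convex. This is the reason that continuous programs such as the separator formulations in [5] solve discrete problems exactly.

For convex $f$, the existence of a vertex solution follows from Jensen's inequality: whenever $x=\sum_v\beta_v v$ is a convex combination of vertices,

$$f(x)\le\sum_{v\in\mathcal V}\beta_v f(v). \tag{1.2}$$

For edge-convex $f$ this can fail. On the unit square, $f(z)=-z_1z_2$ equals $-1/4$ at the center, while its average over $(0,0)$ and $(1,1)$ is $-1/2$. Is there a formula for weights that make (1.2) true on every polytope, and to what extent are such weights unique?

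A candidate comes from the edge reduction of Hager and Hungerford [5, Corollary 2.2], which expresses each feasible direction through feasible edge directions. At a vertex $v$, the direction toward $x$ can be written

$$x-v=\sum_{w\sim v}q_{vw}(w-v),\qquad q_{vw}\ge0. \tag{1.3}$$

In [5] an edge reduction is used at one point to test local optimality. We use (1.3) at all vertices at once and regard the $q_{vw}$ as the rates of a random walk. Every stationary distribution of this walk turns out to satisfy (1.2). For a suitable choice of rates, which is forced when $\mathcal P$ is simple, the stationary distribution is the vector $\alpha(x)$ of Wachspress coordinates. When exactly $n$ constraints are active at each vertex,

$$\alpha_v(x)\ \propto\ \frac{|\det A_{\mathcal A(v)}|}{\prod_{i\in\mathcal A(v)}(b_i-A_ix)}, \tag{1.4}$$

where $\mathcal A(v)$ is the active set at $v$.

The argument needs much less than edge-convexity. Put $v_s=x+s(v-x)$. We say that $f$ is *edge-convex about $x$* if it is convex on $[v_s,w_s]$ for every edge $vw$ and every $s\in(0,1]$. Whatever the dimension, this condition concerns only the triangles with apex $x$ and an edge as base. For $x$ in the interior of $\mathcal P$, we prove the following.

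1. The weights $\alpha(x)$ satisfy (1.2) for every continuous edge-convex $f$, and for every $C^1$ function that is edge-convex about $x$.
2. They are the only weights valid for the second class if and only if $\mathcal P$ is simple.
3. They are the only weights valid for the first class if and only if $\mathcal P$ is affinely a product of simplices.

It is known that *some* weights work for all edge-convex functions. One moves along an edge direction of the current face to a random end of the chord, preserving the mean, and repeats. For matroid polytopes this is the randomized form of pipage rounding [1]; see [7, Theorem 3.1]. The resulting weights are defined recursively and depend on the directions chosen. By statement 2, on a simple polytope they fail for the second class unless they coincide with $\alpha(x)$. Edge-convexity has also been used to describe concave envelopes [18]. The envelope at $x$ is the largest possible right side of (1.2), so it is at least as large as our bound.

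Wachspress coordinates were introduced for polygons in [19] and for polytopes by Warren [21]. They are usually characterized as the rational barycentric coordinates of least degree [22,24], whereas statement 2 makes no algebraic assumption. The edge weights that we use are due to Izmestiev [9], who extended a construction of Lovász [11]. Winter [23] related them to Wachspress coordinates, and the quadratic case of our gap formula is implicit in that relation. The associated random walk appears in work on polytope diameters [13]. Differentiating along $v_s$ is a familiar device in Stein's method; compare the Stein kernels of [2]. On a simplex, our gap formula is Waldron's error formula for linear interpolation [20]. To our knowledge, statements 1–3 and the gap formula for general polytopes are new.

Section 2 recalls the Wachspress coordinates and their edge weights. Section 3 proves Jensen's inequality and the gap formula. Sections 4 and 5 prove the two uniqueness statements, and Sect. 6 treats the edge separator problem.

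**Notation** We write $v\sim w$ when $vw$ is an edge, and $\sum_{vw}$ counts each edge once. The polytope is *simple* if each vertex lies on exactly $n$ edges. Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. Throughout, $\mathcal P$ has dimension $n$ and $x$ is an interior point. The results of Sect. 3 apply to a boundary point after $\mathcal P$ is replaced by the smallest face containing it.

## 2 A symmetric edge reduction

Let $h(y)=\max_{v\in\mathcal V}y^{\mathsf T}(v-x)$, and let $\mathcal N_v$ be the cone of those $y$ for which $v$ attains the maximum. Since $x$ is interior, $h(y)\ge c\|y\|$ for some $c>0$. The *Wachspress coordinates* of $x$ are

$$\alpha_v=\alpha_v(x)=\frac1Z\int_{\mathcal N_v}e^{-h(y)}\,dy,\qquad Z=\int_{\mathbb R^n}e^{-h(y)}\,dy. \tag{2.1}$$

They are positive and sum to one. By homogeneity, $\alpha_v$ is the fraction of the volume of the polar body $\{y:h(y)\le1\}$ that lies in $\mathcal N_v$, which is the description in [10,23]. The substitution $y=A_{\mathcal A(v)}^{\mathsf T}\mu$, $\mu\ge0$, gives (1.4).

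For an edge $vw$, define

$$m_{vw}=m_{wv}=\frac1{Z\|v-w\|}\int_{\mathcal N_v\cap\mathcal N_w}e^{-h}>0,$$

where the integral is with respect to $(n-1)$-dimensional measure. The two lemmas of this section restate results of [9,23] in this normalization.

**Lemma 2.1** *For every vertex $v$,*

$$\alpha_v(x-v)=\sum_{w\sim v}m_{vw}(w-v). \tag{2.2}$$

*In particular, $\sum_v\alpha_vv=x$.*

*Proof* On $\mathcal N_v$, the gradient of $e^{-h}$ is $e^{-h}(x-v)^{\mathsf T}$. The facets of $\mathcal N_v$ are the cones $\mathcal N_v\cap\mathcal N_w$ with $w\sim v$, and their outer unit normals are $(w-v)/\|w-v\|$. Since $e^{-h}$ decays exponentially, the divergence theorem gives (2.2). When (2.2) is summed over $v$, the right sides cancel. □

**Lemma 2.2** *The space $\mathbb R^{\mathcal V}$ is spanned by the restrictions of affine functions together with vectors $g$ that satisfy, for some $\lambda>1$,*

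$$\sum_{w\sim v}m_{vw}(g_v-g_w)=\lambda\alpha_vg_v\quad\text{for all } v\in\mathcal V. \tag{2.3}$$

*Proof* If $n=1$, every $g$ is affine. Let $n\ge2$ and translate so that $x=0$. Let $G_{vw}$ be the face of the polar body dual to the edge $vw$, and let $\rho_{vw}$ be the distance from $0$ to the line through $v$ and $w$. Izmestiev's theorem [9], with the sign convention of [23], provides a symmetric matrix $M$ with these properties:

- $M_{vw}=\operatorname{vol}_{n-2}(G_{vw})/(\rho_{vw}\|v-w\|)$ if $v\sim w$, and all other off-diagonal entries are zero.
- The null space of $M$ consists of the restrictions of linear functions to $\mathcal V$.
- $M$ has exactly one positive eigenvalue, counted with multiplicity.

Integration over the level sets of $h$ shows that the integral in the definition of $m_{vw}$ is $(n-2)!\operatorname{vol}_{n-2}(G_{vw})/\rho_{vw}$. Hence $m_{vw}=\gamma M_{vw}$ with $\gamma=(n-2)!/Z$.

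Let $L$ be the matrix on the left of (2.3), and let $D=\operatorname{diag}(\alpha)$. The matrices $D-L$ and $\gamma M$ agree off the diagonal. Both annihilate linear functions, the first by (2.2). Since no vertex is $0$, their diagonals agree as well.

By Sylvester's law of inertia, the symmetric eigenproblem $Lg=\lambda Dg$ has exactly one eigenvalue below $1$, and its eigenspace for $\lambda=1$ consists of the linear functions. The eigenvalue below $1$ is $0$, which belongs to the constants. All the remaining eigenvalues exceed $1$. □

## 3 Jensen's inequality

We begin with arbitrary edge reductions (1.3). A probability vector $\pi$ is *stationary* for $q$ if

$$\sum_v\pi_v\sum_{w\sim v}q_{vw}(g_w-g_v)=0\quad\text{for every } g\in\mathbb R^{\mathcal V}. \tag{3.1}$$

Such a vector exists, since $q$ defines a Markov chain on a finite set.

**Lemma 3.1** *Suppose that $q$ satisfies (1.3) at every vertex and that $\pi$ is stationary for $q$. If $f$ is $C^1$ and edge-convex about $x$, then $\sum_v\pi_vf(v_s)$ is nondecreasing in $s\in[0,1]$.*

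*Proof* Let $s>0$. Since $w_s-v_s=s(w-v)$, convexity on $[v_s,w_s]$ gives

$$s\nabla f(v_s)(w-v)\le f(w_s)-f(v_s).$$

Together with (1.3), this yields

$$s\frac{d}{ds}f(v_s)=-s\sum_{w\sim v}q_{vw}\nabla f(v_s)(w-v)\ \ge\ -\sum_{w\sim v}q_{vw}\bigl(f(w_s)-f(v_s)\bigr).$$

Multiply by $\pi_v$ and sum. The right side vanishes by (3.1) with $g_v=f(v_s)$. □

**Theorem 3.2** *Suppose that either*

(a) *$f$ is $C^1$ and edge-convex about $x$, or*

(b) *$f$ is continuous and edge-convex.*

*Then $\Phi(s)=\sum_v\alpha_v(x)f(v_s)$ is nondecreasing on $[0,1]$. In particular,*

$$f(x)\le\sum_{v\in\mathcal V}\alpha_v(x)f(v). \tag{3.2}$$

*Proof* By Lemma 2.1, the rates $q_{vw}=m_{vw}/\alpha_v$ satisfy (1.3). The symmetry of $m$ implies (3.1) with $\pi=\alpha$. Hence case (a) follows from Lemma 3.1.

In case (b), fix $\bar s\in(0,1)$. The polytope $\mathcal P'=x+\bar s(\mathcal P-x)$ lies in the interior of $\mathcal P$, and $x$ has the same Wachspress coordinates in both polytopes. Let $f_\varepsilon$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\varepsilon$. For small $\varepsilon$, it is smooth near $\mathcal P'$. It is edge-convex on $\mathcal P'$ because it is an average of translates of $f$.

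Applying (a) to $f_\varepsilon$ on $\mathcal P'$ and letting $\varepsilon\to0$, we see that $\Phi$ is nondecreasing on $[0,\bar s]$. Since $\bar s$ is arbitrary and $\Phi$ is continuous, the same holds on $[0,1]$. Inequality (3.2) is $\Phi(0)\le\Phi(1)$. □

The symmetry of the edge weights also gives the exact size of the gap.

**Theorem 3.3** *For every $C^2$ function $f$,*

$$\sum_v\alpha_vf(v)-f(x)=\sum_{vw}m_{vw}\int_0^1\!\!\int_0^1 s\,(w-v)^{\mathsf T}\nabla^2f\bigl((1-t)v_s+tw_s\bigr)(w-v)\,dt\,ds. \tag{3.3}$$

*Proof* By (2.2), after collecting the two terms that belong to each edge,

$$\Phi'(s)=\sum_v\alpha_v\nabla f(v_s)(v-x)=\sum_{vw}m_{vw}\bigl(\nabla f(w_s)-\nabla f(v_s)\bigr)(w-v). \tag{3.4}$$

Write each difference of gradients as an integral over $[v_s,w_s]$, and integrate in $s$. □

If $f$ is quadratic with Hessian $Q$, the gap equals $\frac12\sum_{vw}m_{vw}(w-v)^{\mathsf T}Q(w-v)$. This is a positive combination of the quantities that are assumed nonnegative in [5, (3.3)]. Since $Q$ is arbitrary, we also have

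$$\sum_v\alpha_v(v-x)(v-x)^{\mathsf T}=\sum_{vw}m_{vw}(w-v)(w-v)^{\mathsf T}. \tag{3.5}$$

**Corollary 3.4** *If $f$ is $C^2$ and $|d^{\mathsf T}\nabla^2f(z)d|\le\kappa\|d\|^2$ for every $z\in\mathcal P$ and every edge direction $d$, then*

$$\Bigl|\sum_v\alpha_vf(v)-f(x)\Bigr|\le\frac\kappa2\sum_v\alpha_v\|v-x\|^2 .$$

*Equality holds for $f(z)=\kappa\|z\|^2/2$.*

*Proof* Combine (3.3) with the trace of (3.5). □

Sharp estimates of this type are known for general barycentric coordinates under a bound on the whole Hessian [4]. Here only the edge directions are constrained.

*Remark 3.5* Differentiability cannot be dropped in Theorem 3.2(a). The function equal to $-s$ on the boundary of $x+s(\mathcal P-x)$ is Lipschitz and constant on each $[v_s,w_s]$, and it violates (3.2).

Nor can $\alpha$ be replaced by the maximum-entropy weights. The matroid $S_8$ of Seymour and Welsh [16] has 48 bases, and it has elements $i$ and $j$ that lie in 28 and 20 bases respectively, with 12 bases containing both. The edges of its base polytope are parallel to vectors $e_k-e_l$ [3], so $f(z)=-z_iz_j$ is edge-convex. At the average $x$ of the vertices, the maximum-entropy weights are uniform. However, $f(x)=-560/48^2$, while the average of $f$ over the vertices is $-576/48^2$.

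*Remark 3.6* A vertex with distribution $\alpha(x)$ is obtained by drawing $y$ uniformly from the polar body and maximizing $y^{\mathsf T}z$ over $\mathcal P$. Nearly uniform points of a convex body can be generated by standard methods [12]. Thus one linear program with a random objective rounds $x$ with no expected loss in any continuous edge-convex function. Neither the function nor an edge description is needed.

## 4 Uniqueness for simple polytopes

Uniqueness rests on the following interpolation result.

**Lemma 4.1** *If $\mathcal P$ is simple, then for every $g\in\mathbb R^{\mathcal V}$ there is an $f\in C^1(\mathbb R^n)$ that satisfies $f(v)=g_v$ at every vertex and is affine on every segment $[v_s,w_s]$ with $v\sim w$.*

*Proof* Translate so that $x=0$. The claim is linear in $g$ and is clear for affine $g$. By Lemma 2.2, we may assume that $n\ge2$ and that (2.3) holds with $\lambda>1$. In this proof, homogeneous means positively homogeneous.

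*Step 1: gradients at the vertices.* Since $\mathcal P$ is simple, the vectors $w-v$ with $w\sim v$ form a basis. Hence there is a row vector $p_v$ such that

$$p_v(w-v)=g_w-g_v\quad\text{for all } w\sim v. \tag{4.1}$$

Applying $p_v$ to (2.2) and using (2.3), we obtain

$$p_vv=\lambda g_v. \tag{4.2}$$

The points $v/\|v\|$ are distinct, so a smooth function on the unit sphere can be given any values and tangential gradients at them. We extend such a function homogeneously with degree $\lambda$, choosing the data so that the extension $f_0$ has $f_0(v)=g_v$ and $\nabla f_0(v)$ agrees with $p_v$ on vectors orthogonal to $v$. By Euler's identity and (4.2), they agree on $v$ too. Thus $\nabla f_0(v)=p_v$.

*Step 2: a correction for each edge.* Let $\epsilon=vw$ be an edge. Since $0$ is interior, $v$ and $w$ are linearly independent. Let $C_\epsilon$ be the convex cone they generate, and let $R_\epsilon$ be the union of its two boundary rays. On the half-plane $\{\xi v+\eta w:\xi+\eta>0\}$, define

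$$\varphi_\epsilon(\xi v+\eta w)=(\xi+\eta)^{\lambda-1}(\xi g_v+\eta g_w).$$

This function is affine on each segment $[sv,sw]$. At $v$ it has value $g_v$, derivative $g_w-g_v$ along $w-v$, and derivative $\lambda g_v$ along $v$. By (4.1) and (4.2), the difference $\psi_\epsilon=\varphi_\epsilon-f_0$ and its differential in the half-plane vanish at $v$. The same is true at $w$, and by homogeneity on all of $R_\epsilon\setminus\{0\}$.

Let $\Pi$ be the orthogonal projection onto the span of $v$ and $w$. Choose a function $\theta$, smooth and homogeneous of degree $0$ on $\mathbb R^n\setminus\{0\}$, that equals $1$ on $C_\epsilon\setminus\{0\}$ and is supported where $\Pi z$ lies in the half-plane. Put $\Psi_\epsilon(z)=\theta(z)\psi_\epsilon(\Pi z)$, extended by zero. Then $\Psi_\epsilon$ is smooth off the origin and homogeneous of degree $\lambda$. With $r=\operatorname{dist}(z,R_\epsilon)$, on compact sets that avoid the origin we have

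$$\Psi_\epsilon=O(r^2),\qquad\nabla\Psi_\epsilon=O(r). \tag{4.3}$$

*Step 3: gluing.* Let $\delta_\epsilon(z)=\operatorname{dist}(z,C_\epsilon)$. Since $C_\epsilon$ is convex, $\delta_\epsilon^2$ is $C^1$ and its gradient has norm $2\delta_\epsilon$. Each ray from $0$ meets the boundary of $\mathcal P$ once, so $C_\epsilon\cap C_{\epsilon'}\subset R_\epsilon$ for $\epsilon'\ne\epsilon$. Hoffman's error bound [8] therefore gives $\delta_\epsilon+\delta_{\epsilon'}\ge cr$ for some $c>0$. Off $R_\epsilon$, define

$$\chi_\epsilon=\prod_{\epsilon'\ne\epsilon}\frac{\delta_{\epsilon'}^2}{\delta_\epsilon^2+\delta_{\epsilon'}^2}.$$

Each factor lies in $[0,1]$, and its gradient has norm at most $2/(\delta_\epsilon+\delta_{\epsilon'})$. Hence $\nabla\chi_\epsilon=O(1/r)$. By (4.3), the product $\chi_\epsilon\Psi_\epsilon$ is $O(r^2)$ and its gradient is $O(r)$. When it is set to zero on $R_\epsilon$, it is therefore $C^1$ off the origin.

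Now put

$$f=f_0+\sum_\epsilon\chi_\epsilon\Psi_\epsilon,\qquad f(0)=0.$$

This function is $C^1$ off the origin and homogeneous of degree $\lambda>1$, so it is $C^1$ on $\mathbb R^n$. Where it is defined, $\chi_\epsilon$ equals $1$ on $C_\epsilon$ and $0$ on every other $C_{\epsilon'}$. It follows that $f=\varphi_\epsilon$ on $C_\epsilon\setminus\{0\}$ for each edge, which proves the lemma. □

**Theorem 4.2** *The vector $\alpha(x)$ is the only $\beta\in\mathbb R^{\mathcal V}$ that satisfies (1.2) for all $C^1$ functions edge-convex about $x$ if and only if $\mathcal P$ is simple. In that case, for every $g\in\mathbb R^{\mathcal V}$,*

$$\sum_v\alpha_v(x)g_v=\max\{f(x): f\in C^1\text{ is edge-convex about }x,\ f\le g\text{ on }\mathcal V\}. \tag{4.4}$$

*Proof* Suppose that $\mathcal P$ is simple and that $\beta$ has the stated property. Given $g$, take $f$ from Lemma 4.1. Both $f$ and $-f$ are edge-convex about $x$, so $f(x)=\beta^{\mathsf T}g$. By Theorem 3.2, also $f(x)=\alpha^{\mathsf T}g$. Hence $\beta=\alpha$. The same $f$ attains the value on the left of (4.4), and (3.2) shows that no admissible function exceeds it.

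Suppose next that some vertex $v$ has more than $n$ neighbors. Then $\sum_{w\sim v}c_w(w-v)=0$ for some $c\neq0$. Start from the positive rates $m_{uw}/\alpha_u$, and add $\varepsilon c_w$ to the rate from $v$ to $w$. For small $\varepsilon>0$, the new rates are positive and satisfy (1.3). By Lemma 3.1, a stationary vector $\pi$ for them has the stated property.

For the new rates and the vector $\alpha$, the left side of (3.1) equals $\varepsilon\alpha_v\sum_{w\sim v}c_w(g_w-g_v)$. This is nonzero when $g$ is the indicator of a neighbor $w$ with $c_w\neq0$. Thus $\alpha$ is not stationary, and $\pi\ne\alpha$. □

Continuity in the right-hand side $b$ restores uniqueness for nonsimple polytopes.

**Corollary 4.3** *Fix $A$ and $x$. To each $b$ with $Ax<b$, assign a probability measure on the vertices of the polytope $\mathcal P(b)=\{z:Az\le b\}$. Suppose that this measure depends weakly continuously on $b$ and satisfies (1.2) for all $C^1$ functions edge-convex about $x$. Then it is given by the Wachspress coordinates for every such $b$.*

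*Proof* The polytope $\mathcal P(b)$ is simple for a dense set of $b$, and Theorem 4.2 applies there. It remains to check that the Wachspress measure is weakly continuous in $b$.

Let $b^k\to b$. For each $\varepsilon\in(0,1)$ and all large $k$, the set $\mathcal P(b^k)-x$ lies between $(1-\varepsilon)(\mathcal P(b)-x)$ and $(1+\varepsilon)(\mathcal P(b)-x)$. Hence the corresponding functions $h_k$ converge to $h$, and eventually $h_k\ge h/2$. For almost every $y$, the maximizers of $y^{\mathsf T}z$ over these polytopes are unique and converge to the maximizer over $\mathcal P(b)$. Dominated convergence in (2.1) completes the proof. □

## 5 Uniqueness for edge-convex functions

For an interior point $z$, let $\mathcal J(z)$ be the set of probability vectors $\beta$ such that $f(z)\le\sum_v\beta_vf(v)$ for all continuous edge-convex $f$. This set is convex, and it contains $\alpha(z)$ by Theorem 3.2. Let $\mathcal H$ be the space of polynomials that are affine on every line parallel to an edge of $\mathcal P$.

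**Proposition 5.1** *For every interior point $x$, we have $\dim\mathcal J(x)=|\mathcal V|-\dim\mathcal H$.*

*Proof* Let $\mathcal G$ be the space of those $g\in\mathbb R^{\mathcal V}$ for which $\beta^{\mathsf T}g$ is constant on $\mathcal J(x)$. Then $\dim\mathcal J(x)=|\mathcal V|-\dim\mathcal G$. If $p\in\mathcal H$, both $p$ and $-p$ are edge-convex, so

$$p(z)=\sum_v\beta_vp(v)\quad\text{for all interior } z \text{ and all } \beta\in\mathcal J(z). \tag{5.1}$$

Consequently, restriction to $\mathcal V$ maps $\mathcal H$ injectively into $\mathcal G$. We show that it is onto.

Let $g\in\mathcal G$ and put $W(z)=\alpha(z)^{\mathsf T}g$. Call an interior point $z$ *good* if $\beta^{\mathsf T}g$ is constant on $\mathcal J(z)$. Suppose that a good point is written as $z=tz^1+(1-t)z^2$, where $0<t<1$, the $z^i$ are interior, and $z^1-z^2$ is an edge direction. Edge-convexity gives

$$t\mathcal J(z^1)+(1-t)\mathcal J(z^2)\subset\mathcal J(z).$$

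Both sets on the left are nonempty. Hence $z^1$ and $z^2$ are good, and $W(z)=tW(z^1)+(1-t)W(z^2)$.

The edge directions span $\mathbb R^n$, so any two interior points are joined by an interior polygonal path whose sides are parallel to edges. Since $x$ is good, every interior point is good. Thus $W$ is affine on each interior segment parallel to an edge.

In coordinates given by $n$ independent edge directions, $W$ is affine in each variable separately. It is therefore a polynomial on each small coordinate box, and by connectedness it agrees with one polynomial $p\in\mathcal H$ on the whole interior. As $z$ tends to a vertex $v$, the identity $\sum_w\alpha_w(z)w=z$ forces $\alpha_v(z)\to1$. Hence $p(v)=g_v$. □

**Theorem 5.2** *We have $\mathcal J(x)=\{\alpha(x)\}$ if and only if $\mathcal P$ is affinely equivalent to a product of simplices.*

*Proof* In a product of simplices, each edge direction lies in a single factor. A product of barycentric coordinates, one from each factor, therefore belongs to $\mathcal H$. These products restrict to the indicators of the vertices, so $\dim\mathcal H=|\mathcal V|$ and $\mathcal J(x)$ is a point.

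Conversely, suppose that $\mathcal J(x)$ is a point. By Proposition 5.1 and (5.1), each $\alpha_v$ agrees in the interior with a nonzero polynomial $p_v\in\mathcal H$. By continuity, the relations

$$p_v\ge0,\qquad\sum_vp_v=1,\qquad\sum_vp_v(z)v=z$$

hold on all of $\mathcal P$. They imply that $p_v$ vanishes on every facet that misses $v$. As in Warren's degree argument [22], $p_v$ is then divisible by the product of the affine functions defining those facets.

Let $d$ be an edge direction, and choose $z$ with $p_v(z)\ne0$. The polynomial $t\mapsto p_v(z+td)$ is nonzero and has degree at most one. Therefore

$$\text{at most one facet missing } v \text{ fails to be parallel to } d. \tag{5.2}$$

This holds for every vertex $v$ and every edge direction $d$.

Fix a vertex $v$ with neighbors $w^1,\dots,w^k$, and put $d^j=w^j-v$. Since $v$ is a vertex, some facet $F_j$ through $v$ is not parallel to $d^j$. Any such facet misses $w^j$, so (5.2) at $w^j$ shows that $F_j$ is unique. The edge $vw^j$ is the intersection of $\mathcal P$ with the other facets through $v$, so the $F_j$ are distinct. Thus $F_j$ is parallel to $d^i$ exactly when $i\ne j$, and the $d^j$ are linearly independent. They span $\mathbb R^n$, so $k=n$ and every facet through $v$ is one of the $F_j$.

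In the coordinates $z=v+\sum_jt_jd^j$, the facets through $v$ give the constraints $t_j\ge0$. Each other facet $F$ gives a constraint $\sum_jc_{Fj}t_j\le1$. By (5.2) at $v$, each variable occurs in at most one of the latter constraints. Since $\mathcal P$ is bounded, it occurs in exactly one, with a positive coefficient. The constraints thus partition the variables into blocks, and each block ranges over a simplex. □

## 6 Edge separator problem

Let $H$ be the identity plus the adjacency matrix of a graph on $n$ nodes, and let $0\le\ell\le u\le n$ be integers. The formulation of Hager and Krylyuk [6], studied in [5, Sect. 6], is to maximize

$$f(z)=-(\mathbf 1-z)^{\mathsf T}Hz\quad\text{over}\quad\mathcal P=\{z: 0\le z\le\mathbf 1,\ \ell\le\mathbf 1^{\mathsf T}z\le u\}.$$

The vertices of $\mathcal P$ are the indicators of the sets $S$ with $\ell\le|S|\le u$. At such a vertex, $-f$ is the number $\operatorname{cut}(S)$ of graph edges leaving $S$. Every edge of $\mathcal P$ is a translate of some $e_i$ or $e_i-e_j$.

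Let $x\in\mathcal P$ satisfy $0<x_i<1$ for all $i$, and put

$$\sigma=\mathbf 1^{\mathsf T}x,\qquad B_S=\prod_{i\in S}x_i\prod_{j\notin S}(1-x_j).$$

**Proposition 6.1** *If $\ell<\sigma<u$, then $\alpha_S(x)$ is proportional to $\gamma_SB_S$, where*

$$\gamma_S=\begin{cases}\sum_{i\in S}(1-x_i)/(u-\sigma)&\text{if } |S|=u,\\ 1&\text{if } \ell<|S|<u,\\ \sum_{j\notin S}x_j/(\sigma-\ell)&\text{if } |S|=\ell.\end{cases}$$

*If $\sigma\in\{\ell,u\}$, then the Wachspress coordinates of $x$ in the face $\mathbf 1^{\mathsf T}z=\sigma$ are proportional to $B_S\sum_{i\in S}(1-x_i)$, for $|S|=\sigma$.*

*Proof* On $\mathcal N_S$ we have $h(y)=\sum_{i\in S}(1-x_i)y_i-\sum_{j\notin S}x_jy_j$. Suppose first that $\ell<\sigma<u$. If $\ell<|S|<u$, then $\mathcal N_S$ is an orthant, and the integral of $e^{-h}$ over it is

$$\omega_S=\prod_{i\in S}\frac1{1-x_i}\prod_{j\notin S}\frac1{x_j}=\frac{B_S}{\prod_ix_i(1-x_i)}.$$

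If $|S|=u$, the cone is given by $y_i\ge0$ and $y_i\ge y_j$ for $i\in S$ and $j\notin S$. Split it according to the index $k\in S$ at which $\min_{i\in S}y_i$ is attained. Integrating over the other variables leaves $(1-x_k)\omega_Se^{-(u-\sigma)y_k}$. Integration over $y_k\ge0$ and summation over $k$ give $\gamma_S\omega_S$. The case $|S|=\ell$ follows by replacing $z$ with $\mathbf 1-z$.

On the face $\mathbf 1^{\mathsf T}z=\sigma$, the vector $y$ matters only modulo $\mathbf 1$. We split in the same way and normalize by $y_k=0$, which scales volume by a factor independent of $k$ and $S$. The $k$th piece contributes $(1-x_k)\omega_S$. □

The last distribution is Sampford's design [15] for drawing a sample of fixed size with prescribed inclusion probabilities; see also [14]. Theorem 3.2 thus shows that Sampford sampling satisfies Jensen's inequality for all continuous functions that are convex along the directions $e_i-e_j$.

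Now draw $S$ from $\alpha(x)$, and let $\mu_{ij}$ be the sum of $m_{vw}$ over the edges parallel to $e_i-e_j$. By (3.5),

$$\mu_{ij}=x_ix_j-\Pr(i,j\in S)\ge0,$$

and the weights of the edges parallel to unit vectors sum to $\operatorname{Var}|S|$. Since $\nabla^2f=2H$, Theorem 3.3 gives

$$\mathbb E\operatorname{cut}(S)=(\mathbf 1-x)^{\mathsf T}Hx-\operatorname{Var}|S|-2\sum_{i<j:\ H_{ij}=0}\mu_{ij}.$$

The expected cut is therefore at most the fractional value. The improvement comes from the variation in $|S|$ and from the nonadjacent pairs of nodes.

## 7 Conclusions

The edge reductions of the directions $x-v$ define a random walk on the vertices of a polytope. A symmetric choice of these reductions has the Wachspress coordinates as its stationary distribution. As a result, every continuous edge-convex function lies below its Wachspress interpolant (Theorem 3.2), which turns the existence of a vertex solution to (1.1) into an inequality with explicit weights. For $C^2$ functions, the gap is an integral of second derivatives along edges (Theorem 3.3).

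At an interior point of a simple polytope, the inequality for $C^1$ functions that are edge-convex about that point characterizes the Wachspress coordinates (Theorem 4.2). If only edge-convex functions are tested, the weights are determined exactly for products of simplices (Theorem 5.2). On other polytopes, Proposition 5.1 gives the dimension of the set of valid weights. We do not know whether $\alpha(x)$ always lies in the relative interior of that set.
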